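# Reaching the Social Optimum from Streaming Data when Users Choose

Claude

*Autonomous unpublished manuscript*

## Abstract

When users choose among several learning services, each service sees only its own users, and gradient methods are known only to reach stationary points of the overall user loss. We show that services that exchange no data, parameters or messages can match any central planner. For boundedly rational and for Boltzmann-rational users, whatever a planner achieves with $n$ samples is achieved up to $\epsilon$ with $O(n+\epsilon^{-2})$ streaming users. The reduction is efficient, and it holds for all convex Lipschitz losses, in any dimension. As a consequence, $k$ services facing $T$ boundedly rational users approach the **global** optimum at the rate $\tilde O((k/T)^{1/3})$ for large $T$, which we prove minimax optimal. A polynomial bound persists for any choice rule under which all users respond to quality. If some users are captive, uncoordinated services can need exponentially more users than a planner.

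## 1 Introduction

People who want a song recommendation, a search result or an answer from a chatbot can pick among several providers. Their choice decides who serves them and also who gets their data. Each provider therefore trains on a population selected by its own model and by the models of its rivals.

Su & Dean (2024) formalized this feedback loop for streaming data. They proved that Multi-learner Streaming Gradient Descent (MSGD) converges asymptotically to stationary points of the overall loss, which measures social welfare. However, stationary points can be far from optimal. A planner who sees every user could search for the best division of the market and assign a model to each service. An individual service sees neither its rivals' models nor the users it fails to attract. How much welfare is lost for want of such a planner?

We show that essentially none has to be lost, provided that users respond to quality. The key observation is that **user choices let one service learn a substitute for another's model**. Consider the expected amount by which a model is worse than a fixed rival, counted only on users who prefer the rival. This function is convex, its minimum is zero, and its gradient is the mean gradient over the *lost* users. A service never sees these users. It can still estimate their gradient by contrasting rounds in which the rival competes with rounds in which the rival steps aside. Convexity also provides a way to step aside, namely deploying a Gaussian random model.

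Our contributions are as follows. (1) We give an efficient reduction from any centralized learning rule to a protocol in which services interact only through user choices (Theorem 5.1). (2) We obtain finite-time, dimension-free convergence to the global optimum, with a rate that is tight for boundedly rational users (Corollary 5.4). No density, separation or initialization condition is needed. (3) We prove that captive users can make the cost of decentralization exponential (Theorem 5.5).

## 2 Related Work

Three lines of work are relevant.

The first is *learning when users choose*. Ginart et al. (2021) and Dean et al. (2024) study the specialization caused by retraining, and Su & Dean (2024) introduce the streaming model that we use. Narang et al. (2026) add brand preferences and let services query their peers' predictions. Their dynamics also converge to stationary points, and their target is each model's full-population risk. Bose et al. (2024) and Ding et al. (2024) do compare with the global optimum. They give centralized initializations with approximation ratios of order $\log k$, under approximate triangle inequalities and strong convexity respectively.

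The second is *centralized learning of $k$ models*. Ghosh et al. (2022) prove an $O(k/\sqrt n)$ generalization bound for linear predictors, and Bubeck et al. (2021) obtain dimension-dependent regret by discretization. For general convex losses, dimension-free uniform convergence fails even for one model (Shalev-Shwartz et al., 2010; Feldman, 2016). Our planner enumerates labelings of a small sample, as do Inaba et al. (1994) and Ghosh et al. (2022). Its analysis uses the fact that a one-sided error with small mean has small variance, as in Carmon et al. (2024). Our hard instances adapt the codebook construction of Feldman (2016).

The third is *coordination through actions*. Marden et al. (2014) give uncoupled dynamics that asymptotically select welfare-maximizing profiles in interdependent finite games. In multi-player bandits, players communicate through collisions (Boursier & Perchet, 2019). In our setting, the object to be transferred is a vector of unbounded dimension, so it cannot be spelled out. One of our protocols uses one-bit Gaussian measurements (Plan & Vershynin, 2013). Our impossibility result reduces from set disjointness, a standard tool in distributed learning (Kane et al., 2019).

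## 3 Problem Setting

**Notation.** Users $x\in\mathcal X$ are drawn from an unknown distribution $\mathcal P$. There are $k\ge2$ services with models $\Theta=(\theta_1,\dots,\theta_k)$, and $\ell(x,\Theta)\in\mathbb R^k$ is the vector of losses $\ell(x,\theta_i)$. The model class $\mathcal C$ is a closed convex subset of the unit ball of $\mathbb R^d$ containing $0$, and $\Pi$ is the projection onto $\mathcal C$. We write $a_+=\max(a,0)$. All maps are assumed measurable.

**Assumption 1.** Each $\ell(x,\cdot)$ is convex on $\mathbb R^d$, is not constant on $\mathcal C$, and has a subgradient $\nabla\ell(x,\theta)$ of norm at most 1 at every $\theta\in\mathcal C$.

Subtracting a function of $x$, we take $\ell(x,0)=0$. Then $|\ell|\le1$ on $\mathcal C$.

### 3.1 User-Service Interaction Dynamics

**Services.** In each round, every service deploys a model in $\mathbb R^d$. A fresh user $x\sim\mathcal P$ picks service $i$ with probability $p_i(x,\ell(x,\Theta))$. That service observes $x$, and the others learn only that they were not picked. After $T$ rounds, each service outputs a model in $\mathcal C$, giving $\Theta^T\in\mathcal C^k$.

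We call the services' strategies an *uncoordinated protocol*. The services know $\ell$, the objective, their own index and the round number. They may use a public random seed that is independent of the users (see Remark 4.3 for its removal). They never observe each other's models.

**Users.** We consider three kinds of behavior.

**(a) Bounded rationality** (Su & Dean, 2024). With probability $\zeta<1$, the user picks uniformly at random. Otherwise the user picks a service of smallest loss, with ties broken arbitrarily.

**(b) Smooth choice.** Here $p(x,u)=\nabla\phi(u)$ for a symmetric, concave $C^2$ function $\phi$ with positive partial derivatives, and (1) below holds. The main example is the Boltzmann rule $p_i\propto e^{-\alpha u_i}$, for which
$$\phi(u)=-\tfrac1\alpha\log\Big(\tfrac1k\sum_ie^{-\alpha u_i}\Big).$$

**(c) Responsive choice.** The rule may be asymmetric and may vary with the user. We require only some $\omega\in(0,1]$ such that
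$$p_j(x,se_1)-p_j(x,0)\ge\omega\min(s,1)\qquad\text{for all }x,\ s\ge0,\ j\ne1.\tag{1}$$
Thus, if service 1 falls behind in a tied market, every user becomes more likely to pick each rival. The services know $\omega$ and the tie probability $p_1(x,0)$, which is $1/k$ for symmetric rules. They need no other knowledge of $p$.

The Boltzmann rule satisfies (1) with $\omega=(1-e^{-\alpha})/k^2$. With uniform tie-breaking, (1) also holds for the brand-preference rule of Narang et al. (2026) whenever users choose by quality with positive probability.

### 3.2 Learning Objective

The overall loss and its global optimum are
$$f(\Theta)=\mathbb E_{x\sim\mathcal P}[h_\Theta(x)],\qquad h_\Theta(x)=\phi(x,\ell(x,\Theta)),\qquad f^*=\min_{\Theta\in\mathcal C^k}f(\Theta).$$

**Assumption 2.** $\phi(x,0)=0$, and $\phi(x,u)-\phi(x,v)\le\max_i(u_i-v_i)$ for all $u,v$.

In particular, $|h_\Theta|\le1$ for $\Theta\in\mathcal C^k$. In case (a), we take
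$$\phi(u)=(1-\zeta)\min_iu_i+\tfrac\zeta k\sum_iu_i,$$
so that $f$ is exactly the objective of Su & Dean (2024). In case (b), $\phi$ is the function that defines the choice rule. In case (c), any $\phi$ satisfying Assumption 2 is allowed.

For Boltzmann users, this $\phi$ is the usual welfare measure of discrete choice: up to a constant, it is the expected loss including the user's random taste shock (McFadden, 1981). It differs from the shock-free average $\sum_ip_iu_i$ by at most $(\log k)/\alpha$.

## 4 Multi-learner Streaming Imitation

Service 1 is the *leader* and the others are *followers*. The protocol has three phases. The leader first collects unbiased samples. It then computes a plan $\hat\Theta\in\mathcal C^k$ with any centralized rule. Finally, each follower $j$ learns a substitute for $\hat\theta_j$ from the users who pick it.

### 4.1 Properties of a Gaussian Retreat

A service *retreats* by deploying a public random vector $c\sim N(0,9I_d)$. A vector $g$ *passes* if $g\ne0$ and $\langle g,c\rangle\ge3\|g\|$. Every nonzero vector passes with the same probability, $q=\Pr(N(0,1)\ge1)>1/7$.

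**Lemma 4.1.** *Let $z\in\mathcal C$ and $g=\nabla\ell(x,z)\ne0$.*

1. *If $g$ passes, then $\ell(x,c)\ge\ell(x,z)+2\|g\|$.*
2. *$\Pr_c\big(\ell(x,c)\ge\|g\|\big)\ge q$.*

*Proof.* Part 1 follows from $\ell(x,c)\ge\ell(x,z)+\langle g,c-z\rangle$ and $\|z\|\le1$. For part 2, let $g_0=\nabla\ell(x,0)$. If $\|g_0\|\ge\|g\|$, apply part 1 at the point $0$. Otherwise $\ell(x,z)\ge\langle g_0,z\rangle\ge-\|g\|$, and we apply part 1 at $z$. ∎

### 4.2 Imitation with Boundedly Rational Users

> **Algorithm 1: Contrastive imitation of the leader's model $\theta\in\mathcal C$ by follower $j$**
>
> Set $z^1=0$ and $\eta=1/(2\sqrt m)$. For $t=1,\dots,m$, draw a fresh $c$ and do the following.
>
> 1. **Round A.** Follower $j$ deploys $z^t$. All other services deploy $c$.
> 2. **Round B.** Follower $j$ deploys $z^t$, the leader deploys $\theta$, and the rest deploy $c$.
> 3. For each of the two rounds, let $V=\nabla\ell(x,z^t)$ if its user $x$ picked $j$ and this vector passes. Otherwise let $V=0$.
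> 4. Update $z^{t+1}=\Pi\big(z^t-\eta(V_A-V_B)\big)$.
>
> Return $\bar z=\frac1m\sum_{t=1}^mz^t$.

The follower descends when the leader is away and ascends when the leader competes. Users whom it attracts in both situations cancel out in expectation, including all those who choose at random.

**Lemma 4.2.** *In case (a), for a fresh user $x$,*
$$\mathbb E\big(\ell(x,\bar z)-\ell(x,\theta)\big)_+\le\frac{14}{(1-\zeta)\sqrt m}.$$

*Proof.* Condition on $z=z^t$. Put $g=\nabla\ell(x,z)$ and $\Delta=\ell(x,z)-\ell(x,\theta)$, and suppose that $g$ passes. By Lemma 4.1, user $x$ strictly prefers $z$ to $c$.

In round A, this user picks $j$ with probability $1-\zeta+\zeta/k$. In round B, the probability is $(1-\zeta)(1-\lambda)+\zeta/k$. Here $\lambda\in[0,1]$ equals 1 if $\Delta>0$ and 0 if $\Delta<0$. By convexity, $\lambda\langle g,z-\theta\rangle\ge\lambda\Delta=\Delta_+$.

Every nonzero $g$ passes with probability $q$, and $g=0$ implies $\Delta_+=0$. Hence
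$$\mathbb E\big[\langle V_A-V_B,z-\theta\rangle\mid z\big]\ge q(1-\zeta)\,\mathbb E_x\Delta_+.$$
Since $\|V_A-V_B\|\le2$, the gradient descent bound (Lemma A.1) shows that the left side averages to at most $2/\sqrt m$. Finally, $\Delta_+$ is convex in $z$, so the bound passes to $\bar z$. ∎

The vector $\bar z$ need not be close to $\theta$. The lemma says that it serves individual users almost as well, and this does not require a number of rounds that grows with $d$.

**Remark 4.3 (Removing the seed).** Suppose that losses are differentiable and ties are broken uniformly. Let each retreating service draw its own $c$, and drop the passing test. For $g\ne0$, we have $r(x):=\Pr_c(\ell(x,c)>\ell(x,z))\ge q$. The two losses are equal with probability zero, because $z$ is not a minimizer.

Add a round C in which all services deploy $0$. For each user it observes, the follower tosses a coin $\beta\in\{0,1\}$ of bias $r(x)$ by drawing a Gaussian. In expectation, the direction $V_A-\beta V_B-\zeta(1-\beta)V_C$ gives user $x$ the weight $(1-\zeta)r(x)^{k-1}\lambda$. So Lemma 4.2 holds with $3\cdot7^{k-1}$ in place of 14. Rounds of type C also give the leader unbiased samples at rate $1/k$. For fixed $k$, our rates in case (a) therefore need no shared randomness.

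### 4.3 Imitation with Responsive Users

Under soft choice, a follower also loses users for whom it is the better service, so the previous argument fails. We instead drive the linearized gap $\langle\nabla\ell(x,z),z-\theta\rangle$ to zero.

> **Algorithm 2: A direction $G(z,\theta)$ from three rounds**
>
> The leader holds $\theta\in\mathcal C$ and follower $j$ holds $z\in\mathcal C$. Draw $c$ and an independent public $\xi\sim N(0,I_d)$.
>
> 1. The leader draws $\beta\in\{0,1\}$ with mean $\frac12\big(1+\|\theta\|\operatorname{sign}\langle\xi,\theta\rangle\big)$.
> 2. In rounds $r=0,1,2$, the leader deploys $0$, $c$ and $\beta c$ respectively. All followers deploy $0$.
> 3. Let $x_r$ be the user of round $r$ and $g_r=\nabla\ell(x_r,z)$. Put $\Psi_r=g_r/\|g_r\|$ if $x_r$ picked $j$ and $\ell(x_r,c)\ge\|g_r\|>0$. Otherwise put $\Psi_r=0$.
>
> Return $G=\Psi_1\langle g_1,z\rangle-\Psi_0\langle g_0,z\rangle-\sqrt{2\pi}\,\Psi_2\langle g_2,\xi\rangle$.

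**Lemma 4.4.** *Under (1), $\mathbb E\|G\|^2\le25$ and*
$$\mathbb E\langle G,z-\theta\rangle\ge q\omega\,\mathbb E_x\langle\nabla\ell(x,z),z-\theta\rangle^2.$$

*Proof.* The triangle inequality gives $(\mathbb E\|G\|^2)^{1/2}\le2+\sqrt{2\pi}<5$.

Let $\delta(x,c)=p_j(x,\ell(x,c)e_1)-p_j(x,0)$. In the three rounds, user $x$ picks $j$ with probability $p_j(x,0)$, $p_j(x,0)+\delta$ and $p_j(x,0)+\beta\delta$. We have $\mathbb E\xi=0$ and $\mathbb E[\beta\xi]=\theta/\sqrt{2\pi}$. Writing $g=\nabla\ell(x,z)$, we obtain
$$\mathbb EG=\mathbb E_{x,c}\Big[\mathbf 1\{\ell(x,c)\ge\|g\|>0\}\,\frac{\delta(x,c)}{\|g\|}\,\langle g,z-\theta\rangle\,g\Big].$$
On the indicated event, (1) gives $\delta\ge\omega\|g\|$. Take the inner product with $z-\theta$ and apply part 2 of Lemma 4.1. ∎

The unknown response $\delta$ multiplies the terms in $z$ and in $\theta$ equally, so the follower never has to estimate it.

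## 5 Global Convergence Analysis

A *planner* is any randomized map $\mathcal A:\mathcal X^n\to\mathcal C^k$. Let $S\sim\mathcal P^n$.

**Theorem 5.1 (Uncoordinated services match any planner).** *Let Assumptions 1 and 2 hold. For every planner $\mathcal A$ and every $\epsilon\in(0,1)$, there is an uncoordinated protocol such that, for every $\mathcal P$,*
$$\mathbb Ef(\Theta^T)\le\mathbb Ef(\mathcal A(S))+\epsilon.$$
*The number of users is as follows, independently of $d$.*

| User behavior | Number of users $T$ |
|---|---|
| (a) Bounded rationality | $O\Big(\dfrac n{1-\zeta}+\dfrac{k^3}{(1-\zeta)^2\epsilon^2}\Big)$ |
| (b) Smooth, including Boltzmann | $C_\phi\,(n+\epsilon^{-2})$ |
| (c) Responsive | $O\Big(\dfrac n\omega+\dfrac{k^3}{\omega^2\epsilon^4}\Big)$ |

*Here $C_\phi$ depends only on $\phi:\mathbb R^k\to\mathbb R$.*

The protocol calls $\mathcal A$ once. Its remaining work consists of projected gradient steps and, in case (a), finding one nonzero subgradient for each sampled user. The theorem holds for each $\mathcal P$ separately, so approximation ratios and distribution-dependent guarantees transfer as well. In cases (a) and (b), the added error is $O(T^{-1/2})$, the order of the statistical error of a single convex learner.

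*Proof sketch.* The leader obtains i.i.d. users by rejection sampling. By Assumption 2, it is then enough for each follower to be nearly as good as its assigned model, user by user. Lemmas 4.2 and 4.4 provide this in cases (a) and (c). In case (b), concavity reduces the task to controlling a weighted sum of loss differences. We do so by adding Algorithm 2 to an internal copy of MSGD. The full proof is in Appendix B.1.

### 5.1 Convergence to the Global Optimum

It remains to supply a planner for general convex losses. Ours replays MSGD on a short sample under every possible sequence of user choices. It keeps the outcome that does best on held-out users.

**Theorem 5.2.** *Under Assumptions 1 and 2, there is a planner using $2n$ samples such that, for every $\mathcal P$,*
$$\mathbb Ef(\hat\Theta)-f^*\le238\,\big(k\log(k+1)/n\big)^{1/3}.$$

**Theorem 5.3.** *There is an absolute $c_0>0$ with the following property. In case (a), for all $n\ge k\ge2$, there are a dimension $d$, a class $\mathcal C$ and a smooth loss satisfying Assumption 1 such that every planner with $n$ samples has, for some $\mathcal P$,*
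$$\mathbb Ef(\hat\Theta)-f^*\ge c_0(1-\zeta)(k/n)^{1/3}.$$

The proofs are in Appendices B.2 and B.3. A planner with $T$ samples can simulate any $T$-round protocol, so Theorem 5.3 applies to protocols too. Combining the three theorems gives the following.

**Corollary 5.4 (Global convergence).** *With boundedly rational users, an uncoordinated protocol achieves, for every $\mathcal P$,*
$$\mathbb Ef(\Theta^T)-f^*\le C_\zeta\left[\Big(\frac{k\log k}T\Big)^{1/3}+\frac{k^{3/2}}{\sqrt T}\right].$$
*For fixed $\zeta$ and $T\ge k^7$, this is the dimension-free minimax rate up to a factor $O(\log^{1/3}k)$. For fixed $k$, the excess loss is $O(T^{-1/3})$ under any smooth rule and $O(T^{-1/4})$ under any responsive rule.*

Structured losses inherit faster rates. Consider Lipschitz losses of linear predictors with bounded features, such as logistic regression. For fixed $k$, empirical risk minimization has excess loss $O(n^{-1/2})$ by vector contraction (Maurer, 2016; see also Ghosh et al., 2022). Theorem 5.1 then gives global convergence at rate $O(T^{-1/2})$ in cases (a) and (b).

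### 5.2 Failure with Captive Users

A user who is *captive* to service $i$ always picks it and has $\phi(x,u)=u_i$. Assumption 2 still holds, so a planner still reaches excess loss $\epsilon$ with $O(\epsilon^{-3})$ samples. Uncoordinated services can need $\exp(\Omega(\epsilon^{-2}))$.

**Theorem 5.5.** *Let $k=2$, and let each user be either captive or perfectly rational. There is an absolute $c_1>0$ with the following property. For every $T\ge2$, there is a smooth loss satisfying Assumption 1, in dimension $O(\log T)$, such that every uncoordinated protocol has, for some $\mathcal P$,*
$$\mathbb Ef(\Theta^T)-f^*\ge c_1/\sqrt{\log T}.$$

In the hard instance, each service's captive users accept only certain directions, while the rational users reward opposite models. A good pair of models must use a direction acceptable to both captive groups, and finding one solves set disjointness. See Appendix B.4.

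## 6 Discussion

When all users respond to quality, their choices carry enough information for services to reach the social optimum without sharing data. With boundedly rational or Boltzmann users, the services come within $O(T^{-1/2})$ of any planner whose sample size is proportional to $T$.

The results have several limits. The services follow a common protocol, and we do not analyze their incentives to deviate. The guarantees concern the final models; users who arrive during a retreat may be served poorly, and the optimal cumulative regret is open. The reduction is efficient, but the planner of Theorem 5.2 enumerates $\exp(O(\epsilon^{-2}k\log k))$ candidates, and exact optimization is NP-hard already for 2-means (Aloise et al., 2009). For Boltzmann users, $C_\phi$ grows exponentially in $\alpha$, although the bound in case (c) is uniform over $\alpha\ge1$. We do not know whether the exponent 4 in case (c) is necessary.

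## References

- Aloise, Deshpande, Hansen, Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 2009.
- Bose, Curmei, Jiang, Morgenstern, Dean, Ratliff, Fazel. Initializing services in interactive ML systems for diverse users. *NeurIPS*, 2024.
- Boursier, Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- Bubeck, Rabani, Sellke. Online multiserver convex chasing and optimization. *SODA*, 2021.
- Carmon, Livni, Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- Dean, Curmei, Ratliff, Morgenstern, Fazel. Emergent specialization from participation dynamics and multi-learner retraining. *AISTATS*, 2024.
- Ding, Chen, Wang, Yin. Efficient algorithms for sum-of-minimum optimization. *ICML*, 2024.
- Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
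- Ghosh, Mazumdar, Pal, Sen. On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166, 2022.
- Ginart, Zhang, Kwon, Zou. Competing AI: How does competition feedback affect machine learning? *AISTATS*, 2021.
- Inaba, Katoh, Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.
- Kalyanasundaram, Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- Kane, Livni, Moran, Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
- Marden, Young, Pao. Achieving Pareto optimality through distributed learning. *SIAM J. Control Optim.*, 2014.
- Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*, 1981.
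- Narang, Dean, Ratliff, Fazel. Dynamics of learning under user choice: Overspecialization and peer-model probing. arXiv:2602.23565, 2026.
- Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.
- Plan, Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Trans. Inf. Theory*, 2013.
- Shalev-Shwartz, Shamir, Srebro, Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- Su, Dean. Learning from streaming data when users choose. *ICML*, 2024.

## A Background Results

The first two lemmas are standard.

**Lemma A.1 (Projected gradient descent).** *Let a closed convex set contain $0$ and $\theta$, with $\|\theta\|\le R$. Let $z^1=0$, and let $z^{t+1}$ be the projection of $z^t-\eta G^t$ onto this set. If $\mathbb E\|G^t\|^2\le\Gamma^2$ and $\eta=R/(\Gamma\sqrt m)$, then*
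$$\frac1m\sum_{t=1}^m\mathbb E\langle G^t,z^t-\theta\rangle\le\frac{R\Gamma}{\sqrt m}.$$

*Proof.* Sum the inequalities $\|z^{t+1}-\theta\|^2\le\|z^t-\theta\|^2-2\eta\langle G^t,z^t-\theta\rangle+\eta^2\|G^t\|^2$ and take expectations. ∎

Write $Pu=\mathbb E_xu(x)$, and let $P_nu$ be the average of $u$ over $n$ i.i.d. users.

**Lemma A.2 (Finite classes).** *For a finite set $\mathcal U$ of functions $\mathcal X\to[-2,2]$ and $0<\lambda\le1/4$,*
$$\mathbb E\max_{u\in\mathcal U}\big[(P-P_n)u-\lambda Pu^2\big]\le\frac{\log|\mathcal U|}{\lambda n}.$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb Ee^{\lambda(Pu-u(x))}\le e^{\lambda^2Pu^2}$. Hence $\mathbb E\exp\big(\lambda n[(P-P_n)u-\lambda Pu^2]\big)\le1$. Sum over $u$ and apply Jensen's inequality. ∎

We also use two published results on two-party communication with public coins.

- **Disjointness** (Kalyanasundaram & Schnitger, 1992). Deciding whether two subsets of an $N$-element set intersect, with error at most $1/3$, requires $\Omega(N)$ bits.
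- **Comparison** (Nisan, 1993). Two $N$-bit integers can be compared with error at most $\delta$ using $O(\log(N/\delta))$ bits.

**A codebook.** For an integer $b\ge1$, put $N=2^b$ and $d_0=200b$. There is a set $W$ of $N$ unit vectors in $\mathbb R^{d_0}$ with $|\langle w,w'\rangle|\le1/8$ for all distinct $w,w'$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $N^2e^{-d_0/128}<1$.

Call $w\in W$ the *code* of $v$ if $|\langle w,v\rangle|>\frac34\|v\|$. A vector has at most one code, because $\langle w,v\rangle^2+\langle w',v\rangle^2\le\frac98\|v\|^2$.

For $A\subseteq W$, let $D_A(v)$ be the distance from $v$ to $\operatorname{conv}(\{0\}\cup A\cup-A)$. The function $D_A^2/2$ is convex and 1-smooth, and its gradient has norm at most $\|v\|$. Projecting onto the direction of $v$ shows that
$$D_A(v)\ge\|v\|-\tfrac34\quad\text{unless $v$ has a code in }A.\tag{2}$$

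For $\nu$ uniform on the unit sphere of $\mathbb R^{d_0}$, put $\mu=\mathbb E|\nu_1|$. We have $\mathbb E\nu_1^2=1/d_0$ and $\mathbb E\nu_1^4\le3/d_0^2$, so Hölder's inequality gives $1/\sqrt{3d_0}\le\mu\le1$.

## B Omitted Proofs

### B.1 Proof of Theorem 5.1

**Sampling.** In case (a), the leader deploys $0$ and all followers deploy a fresh $c$. Let $g_x=\nabla\ell(x,0)$ if this is nonzero. Otherwise $0$ minimizes $\ell(x,\cdot)$, and we let $g_x$ be the first nonzero $\nabla\ell(x,z)$ along a fixed dense sequence of points $z\in\mathcal C$. One exists because $\ell(x,\cdot)$ is not constant on $\mathcal C$. In both situations, Lemma 4.1 gives $\ell(x,c)>\ell(x,0)$ whenever $g_x$ passes.

The leader accepts $x$ if $x$ picks the leader and $g_x$ passes. This has probability $s=q(1-\zeta+\zeta/k)$, whatever $x$ is.

In cases (b) and (c), all services deploy $0$. Summing (1) over $j$ shows that $p_1(x,0)\ge\omega$. The leader accepts an arriving user with probability $\omega/p_1(x,0)$, so every $x$ is accepted with probability $s=\omega$.

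In all cases, the accepted users are i.i.d. from $\mathcal P$ and independent of the acceptance times. Suppose that $M$ of them are needed. By the Chernoff bound, $\lceil(2M+8\log(4/\epsilon))/s\rceil$ rounds suffice except with probability $\epsilon/4$. On failure, the leader uses the plan $0$ and outputs $0$. Since $|f|\le1$, this costs at most $\epsilon/2$ in expectation.

On success, the leader computes $\hat\Theta=\mathcal A(S)$. We condition on success and on $\hat\Theta$. It remains to show that $\mathbb Ef(\Theta^T)\le f(\hat\Theta)+\epsilon/2$.

**Case (a).** Take $M=n$. Run Algorithm 1 with target $\hat\theta_j$ for each follower $j$ in turn, and let the leader output $\hat\theta_1$. By Assumption 2 and Lemma 4.2,
$$\mathbb Ef(\Theta^T)-f(\hat\Theta)\le\sum_{j\ge2}\mathbb E\big(\ell(x,\theta_j^T)-\ell(x,\hat\theta_j)\big)_+\le\frac{14k}{(1-\zeta)\sqrt m}.$$
Choose $m=\lceil(28k)^2/((1-\zeta)\epsilon)^2\rceil$. This phase takes $2(k-1)m$ rounds.

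**Case (c).** Take $M=n$, and let the leader output $\hat\theta_1$. Each follower in turn takes $m$ projected steps with directions $G(z^t,\hat\theta_j)$ and outputs its average iterate.

The function $z\mapsto(\ell(x,z)-\ell(x,\hat\theta_j))_+^2$ is convex and is at most $\langle\nabla\ell(x,z),z-\hat\theta_j\rangle^2$. Lemmas 4.4 and A.1 therefore give
$$\mathbb E\big(\ell(x,\theta_j^T)-\ell(x,\hat\theta_j)\big)_+^2\le\frac{35}{\omega\sqrt m}.$$
By Assumption 2 and Cauchy–Schwarz,
$$\mathbb Ef(\Theta^T)-f(\hat\Theta)\le\Big(\frac{35k}{\omega\sqrt m}\Big)^{1/2}.$$
Choose $m=\lceil(140k)^2/(\omega^2\epsilon^4)\rceil$. This phase takes $3(k-1)m$ rounds.

**Case (b).** On $[-1,1]^k$, let $\nabla\phi$ be $L$-Lipschitz with all coordinates at least $p_{\min}>0$. Put $\Lambda=L+L^2/p_{\min}$. For a user $x$ and a tuple $Z\in\mathcal C^k$, write
$$u=\ell(x,Z),\qquad v=\ell(x,\hat\Theta),\qquad a_i=\langle\nabla\ell(x,z_i),z_i-\hat\theta_i\rangle.$$
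We claim that
$$\langle\nabla\phi(v),u-v\rangle\le\langle\nabla\phi(u),a\rangle+\Lambda\|a\|^2.\tag{3}$$
By convexity, $D=a-(u-v)$ has coordinates in $[0,4]$. Hence $\langle\nabla\phi(v),D\rangle\ge p_{\min}\|D\|^2/4$, and
$$\begin{aligned}\langle\nabla\phi(v),u-v\rangle-\langle\nabla\phi(u),a\rangle&=\langle\nabla\phi(v)-\nabla\phi(u),a\rangle-\langle\nabla\phi(v),D\rangle\\&\le L\|a\|^2+L\|a\|\|D\|-p_{\min}\|D\|^2/4\\&\le\Lambda\|a\|^2.\end{aligned}$$

Every follower keeps its own private tuple $Z$, initially $0$, while deploying $0$. One step consists of $3k+1$ rounds. In the first round, the leader also deploys $0$, so each service is picked with probability $1/k$. A follower that receives the user $x$ sets
$$U=k\big(\partial_i\phi(u)\,\nabla\ell(x,z_i)\big)_{i\le k},$$
and the other followers set $U=0$. In the remaining rounds, the leader runs Algorithm 2 once for each of $\hat\theta_1,\dots,\hat\theta_k$, with all followers observing simultaneously. Each follower then takes a projected step in $\mathcal C^k$ with direction
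$$H=U+\frac\Lambda{q\omega}\big(G(z_i,\hat\theta_i)\big)_{i\le k}.$$
By Lemma 4.4 and (3),
$$\mathbb E\big[\langle H,Z-\hat\Theta\rangle\mid Z\big]\ge\mathbb E_x\big[\langle\nabla\phi(u),a\rangle+\Lambda\|a\|^2\big]\ge\sum_iF_i(z_i),$$
where
$$F_i(z)=\mathbb E_x\big[\partial_i\phi(v)\,(\ell(x,z)-v_i)\big].$$
Each $F_i$ is convex. Moreover, $\mathbb E\|H\|^2\le\Gamma^2$ for $\Gamma=k+5\sqrt k\Lambda/(q\omega)$. By Lemma A.1, after $m=\lceil4k\Gamma^2/\epsilon^2\rceil$ steps the average iterate $\bar Z$ satisfies $\sum_i\mathbb EF_i(\bar z_i)\le\epsilon/2$.

By symmetry of $\phi$, all followers' tuples $\bar Z$ have the same law. The leader produces one more tuple with this law by simulating the process on $(3k+1)m$ additional samples. We therefore take $M=n+(3k+1)m$.

Service $i$ outputs coordinate $i$ of its own tuple. Concavity of $\phi$ gives
$$f(\Theta^T)-f(\hat\Theta)\le\sum_iF_i(\theta_i^T).$$
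The expectation of the right side depends only on the marginal laws of the $\theta_i^T$, so it is at most $\epsilon/2$. ∎

### B.2 Proof of Theorem 5.2

**Replays.** Take users $\tilde x_1,\dots,\tilde x_m$ and labels $\sigma\in\{0,\dots,k\}^m$, and start from $Z^1=0$. At step $t$, if $\sigma_t=i\ne0$, replace $z_i$ by $\Pi\big(z_i-\sqrt{k/m}\,\nabla\ell(\tilde x_t,z_i)\big)$. If $\sigma_t=0$, do nothing. We call the final tuple a *replay*. Write $e(\Theta)=f(\Theta)-f^*$.

**Lemma B.1.** *Fix $\Theta\in\mathcal C^k$, let the $\tilde x_t$ be i.i.d. from $\mathcal P$, and put $r=\sqrt{k/m}$. There is a randomized choice of labels whose replay $Z$ satisfies*
$$\mathbb Ef(Z)\le f(\Theta)+r,\qquad\mathbb EP(h_Z-h_\Theta)^2\le4r+2e(\Theta).$$

*Proof.* Let $\sigma_t$ be an index $i$ maximizing $\ell(\tilde x_t,z_i^t)-\ell(\tilde x_t,\theta_i)$ if this maximum is positive. Otherwise let $\sigma_t=0$. Convexity and Lemma A.1, with $R=\sqrt k$ and $\Gamma=1$, give
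$$\frac1m\sum_t\mathbb E\max_i\big(\ell(\tilde x_t,z_i^t)-\ell(\tilde x_t,\theta_i)\big)_+\le r.$$
Draw $\tau$ uniformly from $\{1,\dots,m\}$ and set all labels from step $\tau$ onward to zero, so that $Z=Z^\tau$. Since $Z^t$ is independent of $\tilde x_t$, Assumption 2 gives $\mathbb EP(h_Z-h_\Theta)_+\le r$. This proves the first bound.

Since $f(Z)\ge f^*$, we also have
$$\mathbb EP|h_Z-h_\Theta|=2\,\mathbb EP(h_Z-h_\Theta)_++f(\Theta)-\mathbb Ef(Z)\le2r+e(\Theta).$$
The second bound follows from $|h_Z-h_\Theta|\le2$. ∎

**The planner.** Let $K=k\log(k+1)$ and $\rho=(K/n)^{1/3}$. We may assume $\rho\le1$. Put $m=\lceil k/\rho^2\rceil$, so that $m\le\min(n,2k/\rho^2)$. The planner forms all replays of the first $m$ users. It returns the replay $\hat\Theta$ that minimizes $P_nh_\Theta$ on the last $n$ users. Applying Lemma B.1 to a global minimizer gives
$$\mathbb EP_nh_{\hat\Theta}\le\mathbb E\min_{\text{replays }Z}f(Z)\le f^*+\rho.\tag{4}$$

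**Chaining.** Let $\bar e=\mathbb Ee(\hat\Theta)\le2$. Let $J\ge0$ be the largest integer with $2^{-J}\ge\max(\bar e/2,\rho)$. Then $2^{-J}\le\bar e+2\rho$.

For $0\le j\le J$, apply Lemma B.1 to $\hat\Theta$ with $k4^j$ fresh auxiliary users, and call the replay $Z_j$. Then
$$\mathbb EP(h_{Z_j}-h_{\hat\Theta})^2\le4\cdot2^{-j}+2\bar e\le8\cdot2^{-j}.$$
Condition on the first $m$ users and on all auxiliary users. Then $\hat\Theta$ lies in a fixed set of log-cardinality at most $2K/\rho^2$, and $Z_j$ lies in a fixed set of log-cardinality at most $K4^j$. The last $n$ users remain i.i.d., so Lemma A.2 applies to these sets.

Set $h_{Z_{-1}}=0$ and $u_j=h_{Z_j}-h_{Z_{j-1}}$. We have $\mathbb EPu_j^2\le48\cdot2^{-j}$, and $u_j$ lies in a class of log-cardinality at most $2K4^j$. Apply Lemma A.2 with $\lambda=(\rho2^j)^{3/2}/4$ and use $K/n=\rho^3$. This gives
$$\mathbb E(P-P_n)u_j\le20\rho\,(\rho2^j)^{1/2}.$$
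Since $\rho2^J\le1$, these bounds sum to at most $69\rho$.

The remainder $h_{\hat\Theta}-h_{Z_J}$ lies in a class of log-cardinality at most $3K/\rho^2$. Taking $\lambda=1/16$ gives
$$\mathbb E(P-P_n)(h_{\hat\Theta}-h_{Z_J})\le\tfrac12(\bar e+2\rho)+48\rho.$$
Adding these bounds to (4) yields $\bar e\le\bar e/2+119\rho$. ∎

### B.3 Proof of Theorem 5.3

**The instance.** Put
$$\kappa=\lfloor k/2\rfloor,\qquad\kappa'=\lceil k/2\rceil,\qquad b=\lceil(n/\kappa)^{2/3}\rceil+3,\qquad\delta=\tfrac14(\kappa/n)^{1/3},$$
and take the codebook of Appendix A. The class $\mathcal C$ consists of the models $(y,v^1,\dots,v^\kappa)$ with $y\in\mathbb R_+^{\kappa'}$, $\sum_jy_j\le1$, $v^j\in\mathbb R^{d_0}$ and $\sum_j\|v^j\|^2\le1$.

Draw hidden codewords $w_1,\dots,w_\kappa$ independently and uniformly from $W$. Each user belongs to a uniformly random group $j\le\kappa'$. For $j\le\kappa$, the user has one of two types.

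- With probability $1-\delta$, the user is *linear*, with loss $-y_j+\frac14\langle\nu,v^j\rangle$ for a fresh uniform unit vector $\nu$.
- With probability $\delta$, the user is *selective*, with loss $-y_j+\frac14D_A(v^j)^2$. The fresh set $A$ contains $w_j$, and contains each other codeword independently with probability $1/2$.

If $k$ is odd, users of the extra group have loss $-y_{\kappa'}$. Shrinking $\mathcal C$ by a factor 2 and dividing the losses by 4 gives Assumption 1. This changes only constants, so we work with the unscaled instance.

The benchmark $\Theta^\circ$ gives each group $j\le\kappa$ two services, with $y=e_j$, $v^j=\pm w_j$ and all other blocks zero. It gives the extra group, if any, the service $(e_{\kappa'},0)$.

Every model has population mean loss at least $-1/\kappa'$, with equality for each benchmark model. So $\Theta^\circ$ is optimal for users who choose at random. For rational users in a group $j\le\kappa$, its mean loss is $-1-\gamma$, where $\gamma=(1-\delta)\mu/4\le1/4$. For any $\Theta\in\mathcal C^k$, it follows that
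$$f(\Theta)-f^*\ge\frac{1-\zeta}{\kappa'}\sum_jE_j,$$
where $E_j$ is the mean loss of rational users in group $j$ under $\Theta$ minus that under $\Theta^\circ$.

**Allocation of services.** Call a service a *member* of group $j$ if its $y_j$ exceeds $1/2$. Let $t_j$ be the number of members, so that $\sum_jt_j\le k$.

Fix $j\le\kappa$. Non-members have loss at least $-3/4$ on every user of the group, and selective users always have loss at least $-1$. If $t_j\ge1$, a linear user's smallest loss is at least $-1+\frac14\min_i\langle\nu,v_i^j\rangle$, where $i$ ranges over members.

By symmetry of $\nu$, the quantity $-\mathbb E\min_i\langle\nu,v_i^j\rangle$ is half the expected range of these inner products. It is zero if $t_j=1$, and it is always at most $\frac\mu2\sum_i\|v_i^j\|$. Hence
$$E_j\ge\begin{cases}2\gamma&t_j=0,\\\gamma&t_j=1,\\\gamma(1-t_j/2)&t_j\ge2.\end{cases}$$
In every case,
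$$E_j\ge\tfrac{3\gamma}4(2-t_j)+\tfrac\gamma4\mathbf 1\{t_j\ne2\}.$$
The extra group satisfies $E_{\kappa'}\ge\frac{3\gamma}4(1-t_{\kappa'})$. The terms with coefficient $3\gamma/4$ sum to $\frac{3\gamma}4(k-\sum_jt_j)\ge0$.

Call a group $j\le\kappa$ *solved* if $t_j=2$ and $w_j$ is the code of one member's $v^j$. Suppose that $t_j=2$ and the group is not solved. There are two possibilities.

- Some member has $\|v^j\|\le7/8$. Then the linear users give $E_j\ge\gamma/16$.
- Both norms exceed $7/8$. With probability at least $1/4$, a fresh $A$ contains no code of either member. By (2), the selective user's smallest loss is then at least $-1+1/256$. Hence $E_j\ge\delta/1024$.

Therefore
$$f(\Theta)-f^*\ge\frac{1-\zeta}{\kappa'}\min\Big(\frac\gamma{16},\frac\delta{1024}\Big)\cdot\#\{j\le\kappa\text{ not solved}\}.\tag{5}$$

**Finding a hidden codeword.** Let $n_j$ be the number of selective users of group $j$ in the sample. Then $\mathbb En_j\le\frac14(n/\kappa)^{2/3}$, so $\Pr(n_j>b-3)\le1/4$ by Markov's inequality.

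Condition on all groups and types, on all data other than these $n_j$ sets, and on the planner's coins. Given $w_j$, the joint law of the sets has density at most $2^{n_j}$ with respect to the uniform law, which does not depend on $w_j$. A list of two codewords computed from the sets therefore contains $w_j$ with probability at most $2\cdot2^{n_j}/N$. This is at most $1/4$ when $n_j\le b-3$.

Each group is thus solved with probability at most $1/2$. Finally, $\kappa/\kappa'\ge1/2$, and both $\gamma$ and $\delta$ are $\Omega((k/n)^{1/3})$. Taking expectations in (5) proves the bound on average over the hidden codewords, and hence for some choice of them. ∎

### B.4 Proof of Theorem 5.5

**The instance.** Take the codebook with $b=\lceil C\log T\rceil$, for a large absolute constant $C$. Let $\mathcal C$ be the unit ball of $\mathbb R^{d_0}$. For $A,B\subseteq W$, the population $\mathcal P_{A,B}$ has three equally likely types:

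- perfectly rational users with loss $\langle\nu,\theta\rangle$, for a uniform unit vector $\nu$;
- users captive to service 1, with loss $D_A(\theta)^2/2$;
- users captive to service 2, with loss $D_B(\theta)^2/2$.

A user's data consists of its type together with $\nu$, $A$ or $B$ respectively. The objective is
$$3f(\Theta)=-\tfrac\mu2\|\theta_1-\theta_2\|+\tfrac12D_A(\theta_1)^2+\tfrac12D_B(\theta_2)^2.$$

**Good models reveal an intersection.** Suppose that $A\cap B\ne\emptyset$, so that $3f^*=-\mu$. Suppose also that $f(\Theta)-f^*\le\mu/3000$. Then $\|\theta_1-\theta_2\|\ge1.998$, and both $D_A(\theta_1)$ and $D_B(\theta_2)$ are at most $0.05$.

It follows that $\|\theta_1\|\ge0.998$ and, by the parallelogram law, that $\|\theta_1+\theta_2\|\le0.09$. Since $D_B$ is even and 1-Lipschitz, $D_B(\theta_1)\le0.14$. By (2), the vector $\theta_1$ has a code, and this code lies in $A\cap B$.

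**The reduction.** Assume that some protocol has expected excess loss at most $\mu/12000$ on every $\mathcal P_{A,B}$. Alice holds $A$ and simulates service 1. Bob holds $B$ and simulates service 2. Public coins supply the user types, the vectors $\nu$, the tie-breaking and all randomness of the services.

A captive user requires no communication. For a rational user, the players must compare $\langle\nu,\theta_1\rangle$ with $\langle\nu,\theta_2\rangle$. Given the coins and the earlier choices, these numbers are functions of $A$ and of $B$ respectively. They therefore belong to a commonly known list of at most $2^{N+1}$ reals. The players compare their ranks in this list, with error at most $1/(12T)$, using $O(\log(NT))$ bits.

At the end, if $\theta_1^T$ has a code in $A$, Alice sends it and Bob checks whether it lies in $B$. They report an intersection only if it does. This is always correct for disjoint sets. For intersecting sets, Markov's inequality and a union bound give error at most $1/4+1/12=1/3$.

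The disjointness bound now requires $T\log(NT)+b=\Omega(N)$, which is false when $C$ is large enough. Hence some $\mathcal P_{A,B}$ has expected excess loss greater than $\mu/12000=\Omega(1/\sqrt{\log T})$. ∎
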